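# How Many Next States Does Scalable Offline Robust Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty-based robust reinforcement learning (RL) estimates a worst-case Bellman backup from one or two sampled next states, and aims to scale by replacing the Q-table with a function class. We determine how accurate any learner can be with such data when its guarantee may not depend on the number of states. The dataset has $n$ independent state-action pairs per step, each with $k$ next states. We assume a horizon $H\ge5$, a total-variation uncertainty set of radius $R\le 1/H$, a fail state, finite classes that contain an optimal policy and realize the robust values, and a constant bound on nominal single-policy concentrability. For $k\ge2$ and $n$ beyond a polynomial burn-in, the minimax sub-optimality is

$$H^2\min\Big\{R,\ \sqrt{\tfrac{R}{km^3}}+\tfrac1{km}\Big\},\qquad m=\min\{k,\lceil\log n\rceil\},$$

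up to a factor $O(\log^4k)$. Two next states suffice without robustness, but with robustness no fixed number does. For $\epsilon$ below a constant multiple of $RH^2$, accuracy $\epsilon$ becomes possible at $k=\tilde\Theta(H/\sqrt\epsilon)$, and possible with polynomially many samples at $k=\tilde\Theta(RH^4/\epsilon^2)$.

## 1 Introduction

Offline robust RL seeks a policy that performs well in every environment close to the one that produced the data. Its Bellman backup is a nonlinear function of the transition law, so a single transition does not in general give an unbiased target.

Zhang et al. (2025) propose to give up unbiasedness. Their double-pessimism principle subtracts a penalty from the sampled next-state value, so that the target is a lower bound on the robust backup in expectation. It uses one next state for $l_\alpha$ balls and two for $\chi^2$ balls. Their guarantees are tabular, require a sample size linear in the number of states $S$, and refer to a possibly relaxed uncertainty set. For large problems they combine the penalty with function approximation, which they evaluate experimentally.

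One would like to improve these results in two ways at once: **robustness** for the actual uncertainty set, and **scalability** in the sense of a sample size independent of $S$. Non-robust RL suggests that this could be possible. There, two next states give an unbiased estimate of the squared Bellman error (Baird, 1995), so a small class containing the true value functions is enough. This leads us to ask:

***How many next states per state-action pair are needed to be both robust and scalable?***

We answer the question for the $l_1$ ball, in the setting described in the abstract and defined in Section 3. Our contributions are as follows.

- **An Error Floor for Every Learner.** With $k$ next states, the worst-case loss is $\Omega(H^2\min\{R,k^{-2}\})$ however large $n$ is, even with only two candidate value functions. For $k\lesssim R^{-1/2}$, this is the order of the loss from ignoring the mismatch. A floor of $\Omega(RH^2/k^2)$ remains when all policies are covered and the value class is Bellman complete. We also prove a floor for $\chi^2$ balls.
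- **A Matching Algorithm.** Every $k$-sample target has worst-case bias $\Omega(R/k)$. We reach the rate $k^{-2}$, up to logarithms, by testing candidate value functions with a Chebyshev polynomial instead of estimating their backups.
- **The Trade-off between $n$ and $k$.** The bounds match for finite $n$ as well. When $k$ is polynomially smaller than $RH^4/\epsilon^2$, the required sample size is at least stretched exponential.

## 2 Preliminaries

### 2.1 Finite-Horizon Robust MDP

A robust MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, known rewards $r_h(s,a)\in[0,1]$, a known initial state $s_{\rm in}$, and an unknown nominal kernel $P$. The uncertainty set is $(s,a)$-rectangular, with

$$\mathcal P_{h,s,a}=\{q\in\Delta(\mathcal S):\tfrac12\|q-P_{h,s,a}\|_1\le R\},\qquad 0<R<1.$$

This is the $l_1$ set of Zhang et al. (2025) with radius $2R$, without relaxation. The robust values of a policy $\pi$ satisfy (Iyengar, 2005)

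$$Q^\pi_h(s,a)=r_h(s,a)+\sigma_{P_{h,s,a}}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a),$$

where $V^\pi_{H+1}=0$ and $\sigma_p(V)$ is the minimum of $\mathbb E_qV$ over the ball around $p$. Let $\pi^*$ be a deterministic optimal robust policy, with values $V^*$ and $Q^*$. The *loss* of $\hat\pi$ is $V_1^*(s_{\rm in})-V_1^{\hat\pi}(s_{\rm in})$.

### 2.2 The Worst-Case Backup

As in Panaganti et al. (2022), there is a known *fail state* $\bot$, which has reward zero and is absorbing under $P$. If $V\ge0$ and $V(\bot)=0$, then

$$\sigma_p(V)=\int_0^\infty\big(p(V>u)-R\big)_+\,du=\max_{u\ge0}\big\{\mathbb E_p[V\wedge u]-Ru\big\}.\tag{1}$$

Indeed, every $q$ in the ball has $q(V>u)\ge(p(V>u)-R)_+$. Moving mass $R$ from the highest values to $\bot$ gives equality for all $u$. The expression in braces equals $\int_0^u(p(V>v)-R)\,dv$, which gives the second identity.

This minimizer adds mass only to $\bot$. Hence, for two such functions $V$ and $V'$,

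$$\sigma_p(V)-\sigma_p(V')\le\mathbb E_p(V-V')_+.\tag{2}$$

By (1), $\sigma_p(V)$ depends only on the law of $V$ under $p$, and lies within $R\|V\|_\infty$ of $\mathbb E_pV$. In particular, an optimal non-robust policy has loss at most $RH^2$.

Logarithms are natural, and $\lesssim,\gtrsim$ hide universal constants.

## 3 Formulation: Scalability with $k$ Next States

Let $d^\pi_h$ be the state-action occupancy of $\pi$ at step $h$ under $P$, and let $\mu$ be the behavior policy. For each $h$, the dataset contains $n$ tuples

$$(s,a,s'_1,\dots,s'_k),\qquad (s,a)\sim d^\mu_h,\qquad s_1',\dots,s'_k\overset{\rm iid}\sim P_{h,s,a}.$$

All tuples are independent.

**Assumption 1** (Single-policy concentrability). *For all $h$, $a$ and $s\ne\bot$, we have $d_h^{\pi^*}(s,a)\le C^*d_h^\mu(s,a)$, where $C^*\ge1$.*

**Assumption 2** (Realizability). *The learner is given a finite class $\Pi$ of deterministic policies containing $\pi^*$. It is also given a finite class $\mathcal F$ of functions $[H]\times\mathcal S\times\mathcal A\to[0,H]$ that vanish at $\bot$, with $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$.*

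**Remark 1.** Zhang et al. (2025) require coverage under every kernel in the uncertainty set. The adversary can place mass $R$ on any state, so their coefficient is at least $RS$ and cannot give a bound independent of $S$. With a fail state, (2) allows us to use nominal coverage.

We study the worst-case loss over instances with any number of states. Throughout,

$$m=\min\{k,\lceil\log n\rceil\},\qquad \Phi=\min\Big\{R,\ \sqrt{\frac R{km^3}}+\frac1{km}\Big\}.$$

## 4 Lower Bounds

The results of this section hold for all learners, including randomized ones with unlimited memory and computation that know $\mu$ and may output policies outside $\Pi$. The proofs are in Appendix A.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $n\ge H\ge5$, $k\ge1$ and $R\le1/H$. For every learner there is an instance satisfying Assumptions 1 and 2, with*

$$|\mathcal A|=|\Pi|=|\mathcal F|=2,\qquad C^*\le C_0,\qquad S=O(k^3n^2H^2),$$

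*on which the loss is at least $c_0H^2\Phi$ with probability at least $1/3$.*

Since $m\le k$, we have $\Phi\ge\min\{R,k^{-2}\}$ for every $n$. The size of the instance shows that, in the worst case, a learner can get below this floor only with $n\gtrsim\sqrt S/(k^{3/2}H)$.

The obstruction survives much stronger assumptions. Call classes $\mathcal F_1,\dots,\mathcal F_H$ *Bellman complete* if the robust optimality operator maps $\mathcal F_{h+1}$ into $\mathcal F_h$, with $\mathcal F_{H+1}=\{0\}$.

**Theorem 2.** *Theorem 1 holds with $\Phi$ replaced by*

$$\Phi'=m^{-2}\min\{R,\sqrt{Rm/k}\}$$

*on instances where every policy has concentrability at most $4$, and the learner is also given Bellman-complete classes with $|\mathcal F_h|\le2^H$. This remains true if the tuples are collected along $n$ independent trajectories that continue from $s'_1$.*

Without robustness, these assumptions let fitted Q-iteration succeed with $k=1$ (Chen & Jiang, 2019). Note that $\Phi'\gtrsim\Phi/m^2$ always, and $\Phi'\gtrsim\Phi$ when $k\ge m/R$.

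The construction is geometric. By (1), the laws whose robust value is at most a given number form a convex set. We choose a planar section of this set whose boundary is a polygon with about $m$ sides, together with a parabola that follows it closely. Along the parabola, the robust value alternates between two levels separated by a relative gap of order $m^{-2}$. A polynomial of degree $m$ cannot follow so many alternations. Consequently there are mixtures over the two levels that generate the same law for $m$ next states.

A floor also exists for the $\chi^2$ ball, where Zhang et al. (2025) use $k=2$.

**Proposition 3.** *Replace the uncertainty set by $\{q:\chi^2(q\|P_{h,s,a})\le R\}$, and let $H=5$. For all $n,k\ge1$ and $R\in(0,1)$, the conclusion of Theorem 1 holds with loss at least $c_0R/k^2$.*

## 5 Pessimistic Testing

Estimating backups is not accurate enough to match Theorem 1. Take two next states with values $1$ and $0$, and let $p$ be the probability of the first. The mean of any $k$-sample target is a polynomial in $p$ of degree at most $k$, while the backup is $(p-R)_+$. Every such polynomial approximation of $|x|$ on $[-1,1]$ has uniform error $\Omega(1/k)$ (Bernstein, 1914). For $R\le1/2$, rescaling to $p\in[0,2R]$ shows that every target, penalized or not, has worst-case bias $\Omega(R/k)$.

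We instead test whether a proposed value is too low. For a random variable $Y\in[0,1]$, write $\sigma(Y)=\int_0^1(\Pr(Y>u)-R)_+\,du$.

**Definition 1.** *A possibly randomized statistic $\psi(t;Y_1,\dots,Y_k)$ is a* residual test *with resolution $\tau$ and range $B$ if $|\psi|\le B$ and the following holds. For every $t\in[-1,1]$ and independent copies $Y_i$ of any $Y\in[0,1]$, the mean $\Psi=\mathbb E\psi$ satisfies*

1. *$\Psi\ge0$;*
2. *$\Psi\le2$ whenever $\sigma(Y)=t$;*
3. *$\sigma(Y)-t\le\tau\max\{1,\sqrt\Psi\}$.*

**Lemma 4.** *Let $L=\log(8k)$.*

*(a) For $k\ge2$ there is a residual test with $\tau=R$ and $B=4/R^2$.*

*(b) For every integer $1\le j\le k/4$ there is a residual test with*

$$\tau\lesssim\frac{L^2}{j^2}\Big(\sqrt{\frac{RjL}{k}}+\frac{jL}k\Big),\qquad B=(8k)^{2j}.$$

The gain in (b) comes from convexity. If $t$ is correct, all the linear functionals $\mathbb E[Y\wedge u]-Ru-t$ are nonpositive. A violation therefore appears at the *endpoint* of their range, where a polynomial of degree $j$ resolves distances of order $j^{-2}$ rather than $j^{-1}$.

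We combine this test with the version-space pessimism of Xie et al. (2021).

---

**Algorithm 1** Pessimistic testing.

1. Let $\psi$ be the test of Lemma 4(a). If $k\ge4$, replace it by the test of Lemma 4(b) with $j=\max\{1,\lfloor m/(8L)\rfloor\}$ when that test has smaller resolution.
2. For each $(\pi,f)\in\Pi\times\mathcal F$, put $v_h(s)=f_h(s,\pi_h(s))$ and $v_{H+1}=0$. Summing over the tuples of step $h$, compute
$$\hat\Psi_h(\pi,f)=\frac1n\sum\mathbf 1\{a=\pi_h(s)\}\,\psi\Big(\frac{v_h(s)-r_h(s,a)}H;\frac{v_{h+1}(s_1')}H,\dots,\frac{v_{h+1}(s_k')}H\Big).$$
3. Let $\mathcal F^\pi=\{f:\hat\Psi_h(\pi,f)\le3\text{ for all }h\}$.
4. **Output** $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{f\in\mathcal F^\pi}f_1(s_{\rm in},\pi_1(s_{\rm in}))$, with an empty minimum read as $0$.

---

**Theorem 5.** *There is a universal constant $c$ with the following property. Suppose Assumptions 1 and 2 hold. Let $k\ge2$, $\delta\in(0,1)$ and $\iota=\log(3H|\Pi||\mathcal F|/\delta)$. If $n\ge n_0:=c(k+1/R)^4\iota^2$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

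$$V^*_1(s_{\rm in})-V_1^{\hat\pi}(s_{\rm in})\le c\sqrt{C^*}\,H^2\,\Phi\,\log^4(8k).$$

The proofs are in Appendix B. Solving the bounds of Theorems 1 and 5 for $k$ and $n$ gives the following.

**Corollary 6.** *Let $n\ge H\ge5$, $R\le1/H$ and $\epsilon<c_0RH^2$, and fix a constant $C^*\ge C_0$. A learner that has loss at most $\epsilon$ with probability above $2/3$ on all instances satisfying Assumptions 1 and 2 needs*

$$k\gtrsim\frac H{\sqrt\epsilon}\qquad\text{and}\qquad\log n\gtrsim\Big(\frac{RH^4}{k\epsilon^2}\Big)^{1/3}+\frac{H^2}{k\epsilon}.$$

*Conversely, some $k=\tilde O(H/\sqrt\epsilon)$ suffices with $n\ge\max\{n_0,e^k\}$, and some $k=\tilde O(RH^4/\epsilon^2)$ suffices with $n\ge n_0$.*

## 6 Related Work

### 6.1 Comparison with Prior Art

| Reference | Side information | Next states | Sample size grows with $S$ | Guarantee |
|---|---|---|---|---|
| Zhang et al. (2025) | none | 1 | yes | stated for a possibly relaxed set |
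| Jiao & Li (2026) | none | 1 | yes | error tends to $0$ |
| Panaganti et al. (2022) | complete value class and a class of dual variables | 1 | no | loss tends to the approximation error |
| This work | realizable value class | $k\ge2$ | no | minimax loss $\tilde\Theta(H^2\Phi)$ |

Table 1: Model-free results for total-variation sets. The second and third rows are for discounted problems.

The closest positive result is robust fitted Q-iteration (Panaganti et al., 2022). It assumes an additional class that represents the maximizer $u$ in (1) as a function of $(s,a)$. Theorem 2 satisfies the finite-horizon analogues of their coverage, completeness and fail-state assumptions. It therefore shows that the additional assumption cannot simply be dropped.

The closest negative result is that of Foster et al. (2022), who show that realizability and concentrability do not suffice for non-robust offline RL with $k=1$. We borrow their devices of hiding latent types in a large state space and of using states whose values the data do not reveal. Their barrier disappears with double sampling or with completeness. The robust barrier survives both, for every fixed $k$.

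### 6.2 Other Related Work

**Multi-sample robust RL.** Tabular robust Q-learning has used multilevel Monte Carlo and mini-batches to control bias (Liu et al., 2022; Wang et al., 2023; Wang et al., 2024). Zhou et al. (2023) redesign the uncertainty set so that few next states suffice. On continuous state spaces, Li et al. (2026) evaluate robust policies under their own approximation assumptions, and a recent preprint (arXiv:2612.39376) first fits a generative model of the kernel. We know of no earlier minimax bound in terms of $k$.

**Elicitation and moment matching.** The backup (1) is a multiple of a conditional value-at-risk, which is not elicitable from one observation (Gneiting, 2011). Casalaina-Martin et al. (2017) study elicitation from several observations. For populations of coins with $k$ tosses each, the Wasserstein estimation rates are $1/k$ and $1/\sqrt{k\log n}$ (Tian et al., 2017; Vinayak et al., 2019). Our problem has different rates because realizability fixes the robust value of every member of the population.

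Moment matching, and localization followed by polynomial approximation, come from functional estimation (Cai & Low, 2011; Jiao et al., 2015; Wu & Yang, 2019). Counting alternations along a low-degree curve goes back to Minsky & Papert (1969). Lemma 9 adapts the dual polynomial of Špalek (2008).

## 7 Conclusion

Under the assumptions of Section 3, with $R\le1/H$ and constant concentrability, we characterized the loss attainable with $k\ge2$ next states up to a factor $\log^4k$. No choice of mismatch penalty, and no other method, achieves vanishing loss uniformly in $S$ from a fixed number of next states. Doing so requires a growing $k$ or side information beyond robust values.

Algorithm 1 enumerates both classes, so it establishes only statistical feasibility. The term $1/(km)$ in Theorem 1 relies on partial coverage and independent tuples. For $\chi^2$ sets we prove only a lower bound.

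## A Analysis of the Lower Bounds

### A.1 Notation

Let $J_h=\sum_{i=0}^{H-h}(1-R)^i$, so that $J_h=1+(1-R)J_{h+1}$ and $J_{H+1}=0$. By (1), an absorbing state with reward $r$ has robust value $rJ_h$. If $H\ge5$ and $R\le1/H$, then

$$(1-3R)^H\gtrsim1,\qquad J_h\gtrsim H-h+1.\tag{3}$$

Each construction is a pair of models, indexed by $b\in\{+,-\}$, with actions $\{1,2\}$ and the following common form.

**States.** There are $O(k)$ *named states*, shared by the two models. They include $s_{\rm in}$, a gate, $\bot$, and an absorbing state $\top$. Model $b$ also has *chain states* $\langle x\rangle$ for $x\in\mathcal X^b$, where $|\mathcal X^b|\le k+3$. The *label* of a named state is its name, and the label of every chain state is $*$. Rewards depend only on the label and the step, and agree in the two models. They are zero at $s_{\rm in}$ and at the gate.

**Transitions.** At step $H$ every state moves to $\bot$, as does $s_{\rm in}$ after step 1. Otherwise:

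- At $s_{\rm in}$, action 1 leads to the gate. Action 2 is a lottery between $\top$ and $\bot$, identical in the two models.
- At the gate, action $a$ leads to $\langle x\rangle$ with $x\sim\nu_a^b$.
- At $\langle x\rangle$, the next label has law $p_x$ under both actions. If this label is $*$, the new parameter is drawn from $\nu_a^b$, where $a$ is the action taken.

We choose the lottery so that its robust value is the midpoint of the two values of $Q_1^*(s_{\rm in},1)$. This is possible by continuity, since $\top$ has the highest value in every construction below.

**Behavior.** Unless stated otherwise, $\mu$ plays action 1 with probability $\theta$. Under $\mu$, the parameter of a chain state therefore has law

$$\nu^b=\theta\nu_1^b+(1-\theta)\nu_2^b$$

at every step, independently of the action taken there. We write $\mathsf M_i^b=\mathbb E_{x\sim\nu^b}\,p_x^{\otimes i}$.

### A.2 Lemmas for Theorems 1 and 2

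**Lemma 7.** *Suppose a pair of models as above satisfies the following.*

*(i) At named states, the actions used by $\mu$ have the same next-label laws in both models.*

*(ii) $\mathsf M_1^+=\mathsf M_1^-$ and $\mathrm{TV}(\mathsf M_k^+,\mathsf M_k^-)\le1/(16nH)$.*

*(iii) In each model, $Q^*$ depends on the state only through its label, and action 1 is optimal except possibly at $s_{\rm in}$ in step 1.*

*(iv) $Q_1^*(s_{\rm in},1)$ is larger by $G>0$ in model $+$ than in model $-$.*

*Then every learner has loss at least $G/4$, with probability at least $1/3$, on some instance with $|\Pi|=|\mathcal F|=2$ and $S=O(k^3n^2H^2)$. This instance satisfies Assumption 2 and has the same concentrability as one of the two models.*

*Proof.* **Step 1: hiding the parameters.** Let $T=nH(k+1)$, and let $N$ be the least multiple of $|\mathcal X^+||\mathcal X^-|$ exceeding $8(k+3)T^2$. In model $b$, partition $N$ new states uniformly at random into equal cells indexed by $\mathcal X^b$. Replace $\langle x\rangle$ by its cell, and send each transition into $\langle x\rangle$ to a uniform element of that cell.

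Occupancy ratios are unchanged. So are robust values, because the backup depends only on the law of the next value. Let $\mathcal F$ consist of the two functions $Q^*$ in (iii). Let $\Pi$ consist of the two policies that play action 1 except possibly at $s_{\rm in}$ in step 1. These classes satisfy Assumption 2 and depend on neither $b$ nor the partition.

**Step 2: indistinguishability.** Condition on all labels, actions and parameters in the dataset. There are at most $T$ draws from cells, and they are distinct except with probability at most $\binom T2(k+3)/N\le1/16$. Given that they are distinct, the random partition makes them a uniformly random sequence of distinct new states. Thus the dataset is within total variation $1/16$ of one generated from the labels and actions alone, by a rule that does not depend on $b$.

By (i) and $\mathsf M_1^+=\mathsf M_1^-$, the label and action at step $h$ have the same law under $\mu$ in both models. The law of the $k$ next labels differs only when the current label is $*$, in which case it is $\mathsf M_k^b$. By (ii), the two label datasets are within total variation $1/16$. The full datasets, averaged over partitions, are therefore within $3/16$.

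**Step 3: testing.** Let $E$ be the event that $\hat\pi$ plays action 2 at $s_{\rm in}$ with probability at least $1/2$. The loss is at least $G/4$ on $E$ in model $+$, and on $E^c$ in model $-$. Since $\Pr_+(E)+\Pr_-(E^c)\ge13/16$, some model and some partition give the claim. $\square$

**Lemma 8.** *Let $n\ge H\ge5$. Suppose $\mathsf M_m^+=\mathsf M_m^-$, and some law $p_\circ$ satisfies $\chi^2(p_x\|p_\circ)\le e^{-9}m/k$ for all $x\in\mathcal X^+\cup\mathcal X^-$. Then condition (ii) of Lemma 7 holds.*

*Proof.* Taking marginals gives $\mathsf M_i^+=\mathsf M_i^-$ for $i\le m$, which settles the case $m=k$. Otherwise $m\ge\log n$. Put $\kappa=e^{-9}m/k$ and $\lambda_x=p_x/p_\circ-1$. The density of $\mathsf M_k^b$ with respect to $p_\circ^{\otimes k}$ is

$$\sum_{I\subseteq[k]}\mathbb E_{x\sim\nu^b}\prod_{i\in I}\lambda_x(y_i).$$

Each $\lambda_x$ has mean zero under $p_\circ$, so terms with different $I$ are orthogonal in $L^2(p_\circ^{\otimes k})$. Each term has norm at most $\kappa^{|I|/2}$, and those with $|I|\le m$ agree in the two models. Hence

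$$\mathrm{TV}(\mathsf M_k^+,\mathsf M_k^-)^2\le\sum_{i>m}\binom ki\kappa^i\le\sum_{i>m}\Big(\frac{ek\kappa}i\Big)^i\le e^{-8m}.$$

Finally, $e^{-4m}\le n^{-4}\le1/(16nH)$. $\square$

**Lemma 9.** *There is a universal $C_1\ge2$ such that, for every integer $m\ge1$, there are laws $\nu^+$ on $[0,3m^2]$ and $\nu^-$ on $[1,3m^2]$ with the following properties. Each has at most $m+3$ atoms, their first $m$ moments agree, their mean is at most $C_1$, and $\nu^+(\{0\})\ge1/C_1$.*

*Proof.* Let $K=\{0,2,3\}\cup\{i^2:1\le i\le m\}$. The divided-difference weights $\prod_{y\in K\setminus\{x\}}(x-y)^{-1}$ annihilate all polynomials of degree at most $m+1$. Rescale them to weights $\omega$ with $\omega(0)=1$.

For $1\le i\le m$ we have $\prod_{0\le l\le m,\,l\ne i}|i^2-l^2|=(m-i)!(m+i)!/2$. Therefore

$$|\omega(i^2)|=\frac{12}{|i^2-2||i^2-3|}\cdot\frac{m!^2}{(m-i)!(m+i)!}\lesssim i^{-4}.$$

Also $|\omega(2)|=3\prod_{i=1}^m|1-2/i^2|^{-1}$ and $|\omega(3)|=2\prod_{i=1}^m|1-3/i^2|^{-1}$. Both are bounded uniformly in $m$, since no factor vanishes and $\sum i^{-2}<\infty$.

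Thus $\sum_x(1+x)|\omega(x)|\le C_1$. The positive and negative parts of $\omega$ have the same mass, which lies in $[1,C_1]$. Normalizing them gives $\nu^+$ and $\nu^-$. $\square$

### A.3 Proof of Theorem 2

**Step 1: construction.** Put $M=m+1$ and $\eta=e^{-6}\min\{R,\sqrt{Rm/k}\}$. Use absorbing named states $o_0,\dots,o_M=\top$, where $o_i$ has reward $\frac12+\frac i{2M}$. Chain states have reward zero. For $x\in[0,1]$ set

$$p_x(*)=1-3R,\qquad p_x(\bot)=R+\frac{\eta x^2}2,$$

$$p_x(\{o_i,\dots,o_M\})=R+\eta\Big(x-\frac{i-1/2}M\Big)\quad(1\le i\le M),$$

and put the remaining mass on $o_0$. Only the masses of $\bot$, $o_0$ and $o_M$ depend on $x$. Each is at least $R/2$ and varies by at most $3\eta/2$. Hence $\chi^2(p_x\|p_0)\le14\eta^2/R\le e^{-9}m/k$.

Let $Z\sim\mathrm{Binomial}(2M,1/2)$. Let $\nu^+$ and $\nu^-$ be the laws of $Z/(2M)$ given that $Z$ is even and odd, respectively, with supports $\mathcal X^\pm$. Take $\nu_1^b=\nu_2^b=\nu^b$ and $\theta=1/2$.

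Alternating binomial sums annihilate polynomials of degree below $2M$. The entries of $p_x^{\otimes m}$ have degree at most $2m$ in $x$. Thus $\mathsf M_m^+=\mathsf M_m^-$, and Lemma 8 applies.

**Step 2: values.** Suppose all chain states have the same value $W\in[0,J_{h+1}/2]$ at step $h+1$. By (1), the backup at $\langle x\rangle$ is

$$(1-3R)W+\frac{J_{h+1}}2\Big[R+\eta\Big(\varphi(x)-\frac{x^2}2\Big)\Big],\qquad\varphi(x)=\frac1M\sum_{i=1}^M\Big(x-\frac{i-1/2}M\Big)_+.\tag{4}$$

Summing the arithmetic progression gives $\varphi(x)=x^2/2$ on $\mathcal X^+$ and $\varphi(x)=x^2/2-1/(8M^2)$ on $\mathcal X^-$. So (4) is constant over the chain states of each model, and it lies in $[0,J_h/2]$.

By backward induction, the chain states of model $b$ share a value $W_h^b$ under both actions. By (3),

$$G=(1-R)^2(W_3^+-W_3^-)=\frac{(1-R)^2\eta}{16M^2}\sum_{h=3}^{H-1}(1-3R)^{h-3}J_{h+1}\gtrsim H^2\Phi'.$$

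Lemma 7 now gives the loss bound.

**Step 3: the stronger assumptions.** Only the first action affects the dynamics, and $\mu$ is uniform. Every policy therefore has concentrability at most $4$.

Starting from $\mathcal F_{H+1}=\{0\}$, let $\mathcal F_h$ consist of the images of $\mathcal F_{h+1}$ under the optimality operators of the two models. By induction and (4), all these functions depend only on labels, have the correct values at the states $o_i$, and have chain value in $[0,J_h/2]$. The classes are thus Bellman complete and independent of $b$ and of the partition, and $|\mathcal F_h|\le2^H$.

For trajectory data, each chain state visited has a fresh parameter with law $\nu^b$, because $\nu_1^b=\nu_2^b$. The label tuples along a trajectory form a Markov chain. Its transition laws in the two models differ by at most $1/(16nH)$ in total variation, so Step 2 of Lemma 7 holds with the same bound. $\square$

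### A.4 Proof of Theorem 1

If $Rk\ge m$, then $\Phi'=\sqrt{R/(km^3)}\ge\Phi/2$, and Theorem 2 applies. Otherwise $\min\{R,1/(km)\}\ge\Phi/2$. It remains to prove a bound of order $H^2\min\{R,1/(km)\}$.

**Step 1: construction.** Take $\nu^\pm$ from Lemma 9, with supports $\mathcal X^\pm$, and put

$$\theta=1/C_1,\qquad\nu_1^+=\delta_0,\qquad\nu_2^+=\frac{\nu^+-\theta\delta_0}{1-\theta},\qquad\nu_1^-=\nu_2^-=\nu^-.$$

Let $z=c_1\min\{R,1/(km)\}$, where $c_1=e^{-12}/C_1$. Add named states $s^\uparrow$ and $s^\downarrow$. These and the chain states have reward $1/2$, and $\top$ has reward $1$. Set

$$p_x(\top)=R-z,\qquad p_x(s^\uparrow)=p_x(s^\downarrow)=zx,\qquad p_x(*)=1-R+z-2zx.$$

With $\gamma=3m^2z\le3c_1m/k$, we have $\chi^2(p_x\|p_{3m^2})\le2\gamma+8\gamma^2\le e^{-9}m/k$. Since $p_x$ is affine in $x$, Lemma 9 gives $\mathsf M_m^+=\mathsf M_m^-$. Hence Lemma 8 applies.

At $s^\uparrow$ and $s^\downarrow$, the behavior policy always plays action 2, which leads to $\bot$ and has value $1/2$. Action 1 is a lottery between $\top$ and $\bot$ that may depend on the state, the step and the model. Its value at step $h$ can be set to any number in $[\frac12,J_h-\frac12]$. Condition (i) of Lemma 7 holds for any such choice.

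**Step 2: values.** In model $+$, give $s^\uparrow$ and $s^\downarrow$ the value $J_h/2$. At a chain state the adversary removes all the mass on $\top$, and inductively the remaining successors all have value $J_{h+1}/2$. Every chain state thus has value

$$W_h^+=\tfrac12+(1-R)J_{h+1}/2=J_h/2.$$

For model $-$, put $\beta_h=(J_h-1)/8$ and define

$$D_H=0,\qquad D_h=(1-R)D_{h+1}+z\beta_{h+1},\qquad W_h^-=J_h/2-D_h.$$

Since $z\le R$ and $\beta_{h+1}\le\beta_h$, induction gives $0\le D_h\le\beta_h$. Hence $W_h^-\pm\beta_h\in[\frac12,J_h-\frac12]$. Give $s^\uparrow$ the value $W_h^-+\beta_h$ and $s^\downarrow$ the value $W_h^--\beta_h$.

Every $x\in\mathcal X^-$ is at least $1$. The adversary therefore removes mass $R-z$ from $\top$ and mass $z$ from $s^\uparrow$. By induction, every chain state has value

$$\tfrac12+(1-R)W_{h+1}^--z\beta_{h+1}=W_h^-.$$

Condition (iii) follows in both models. By (3) and $H\ge5$,

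$$G=(1-R)^2D_3=(1-R)^2z\sum_{h=3}^{H-1}(1-R)^{h-3}\beta_{h+1}\gtrsim zH^2.$$

**Step 3: coverage.** In model $-$, the optimal policy takes the initial lottery, and its concentrability is at most $1/(\theta(1-\theta))$.

In model $+$, take $\pi^*$ to play action 1 throughout. After the gate it visits only $\langle0\rangle$ and $\top$. The behavior policy enters the chain with probability $\theta$, and remains there at each step with probability at least $1-R-2C_1z\ge1-2R$. By (3), it is in the chain with probability $\gtrsim1$ at every step $h\ge3$. Given this, it is at $\langle0\rangle$ with probability at least $\theta$.

Both policies move from the chain to $\top$ at the same rate $R-z$. Moreover, $\mu$ plays action 1 with probability $\theta$ at every state that $\pi^*$ visits. Thus $C^*$ is bounded by a universal constant, and Lemma 7 completes the proof. $\square$

### A.5 Proof of Proposition 3

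The $\chi^2$ backup also depends only on the law of the next value. Indeed, replacing the density $q/p$ by its conditional expectation given that value preserves the objective and does not increase the divergence. So Lemma 7 remains valid.

A lottery with values in $\{0,1\}$ and success probability $p$ has robust value $\Lambda(p)=(p-\sqrt{Rp(1-p)})_+$. This function is convex, vanishes up to $\bar p=R/(1+R)$, and has right derivative $(1+R)/2$ at $\bar p$.

Use the laws $\nu_a^b$ and the constant $\theta$ of Section A.4, with $k$ in place of $m$. Put $z=\bar p/(3k^2)$ and

$$p_x(\top)=\bar p+z-zx,\qquad p_x(s^\uparrow)=zx,\qquad p_x(\bot)=1-\bar p-z.$$

The only reward is $1$ at $\top$ in step 5. At $s^\uparrow$, the behavior policy plays action 2, which leads to $\bot$. Action 1 leads to $\top$ in model $+$ and to $\bot$ in model $-$.

Then $\mathsf M_k^+=\mathsf M_k^-$. At steps $h\le3$, every chain state has value $\Lambda(\bar p+z)\ge z/2$ in model $+$, and value $0$ in model $-$. Chain states are not reached after step 3, and at those steps we let them move to $\bot$. This leaves the data unchanged and ensures condition (iii).

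With probability at least $\theta^5$, the behavior policy copies all the actions of $\pi^*$, which never visits $s^\uparrow$. So $C^*\le\theta^{-5}$. Lemma 7 applies with $G\ge z/2\gtrsim R/k^2$. $\square$

## B Analysis of the Upper Bound

### B.1 Proof of Lemma 4

Write $\sigma=\sigma(Y)$.

**Part (a).** Take $\psi=(Y_1-t)(Y_2-t)/R^2$, so that $\Psi=(\mathbb EY-t)^2/R^2$. All three properties follow from $\sigma\le\mathbb EY\le\sigma+R$.

**Part (b).** Let

$$F(u)=\Pr(Y>u),\qquad g(u)=\mathbb E[Y\wedge u]-Ru=\int_0^u(F(v)-R)\,dv,$$

and $u^*=\min\{u\in[0,1]:F(u)\le R\}$. Then $g\le g(u^*)=\sigma$. Put

$$B=(8k)^{2j},\qquad\ell=\log(6B)\le3jL,\qquad w=\sqrt{8R\ell/k}+20\ell/k.$$

**Step 1: localization.** Let $\hat F$ be the empirical version of $F$ from the first $\lceil k/2\rceil$ samples. Define

$$u_-=\inf\{u\in[0,1]:\hat F(u)\le R+w\},\qquad u_+=\sup\{u\in[0,1]:\hat F(u)\ge R-w\},$$

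with $\sup\emptyset=0$. Then $u_-\le u_+$. Draw $U$ uniformly from $I=[u_-,u_+]$.

By quantile coupling, $\hat F(u)=\hat\Gamma(F(u))$, where $\hat\Gamma(p)$ is the fraction of $\lceil k/2\rceil$ independent uniform variables that lie below $p$. Let $\mathcal E$ be the event that $|\hat\Gamma(p)-p|<w$ for each $p\in\{R-2w,R,R+2w\}\cap[0,1]$. Bernstein's inequality gives

$$\Pr(\mathcal E^c)\le6\exp\Big(-\frac{kw^2}{4R+10w}\Big)\le6e^{-\ell}=\frac1B.$$

On $\mathcal E$, the bound at $p=R$ and monotonicity of $\hat\Gamma$ give $u^*\in I$. The other two bounds give $|F-R|\le2w$ on the interior of $I$. Therefore, on $\mathcal E$,

$$\sigma-2w|U-u^*|\le g(U)\le\sigma.\tag{5}$$

**Step 2: the statistic.** Let $T_j(x)=2^{j-1}\prod_{i=1}^j(x-\xi_i)$ be the Chebyshev polynomial, whose roots $\xi_i$ lie in $[-1,1]$. Take $2j$ unused samples $Y'_1,\dots,Y'_{2j}$ and set

$$X_i=1+\frac{Y_i'\wedge U-RU-t}w,\qquad\psi=4^{j-1}\prod_{i=1}^j(X_i-\xi_i)(X_{j+i}-\xi_i).$$

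Each of the $2j$ factors has absolute value at most $2+2/w\le4k$, so $|\psi|\le B$. Given $U$ and the first batch, the factors are independent. Hence

$$\Psi=\mathbb E\Big[T_j\Big(1+\frac{g(U)-t}w\Big)^2\Big]\ge0.\tag{6}$$

If $\sigma=t$, then on $\mathcal E$ the argument of $T_j$ lies in $[-1,1]$ by (5). Thus $\Psi\le1+B\Pr(\mathcal E^c)\le2$.

**Step 3: resolution.** Let $\lambda=\log(8j)$ and $\zeta_0=\cosh(\lambda/j)-1$. Since $\lambda>2$ and $\lambda/j\le\log8$,

$$\frac2{j^2}\le\zeta_0\le\frac{\lambda^2}{j^2},\qquad T_j(1+\zeta_0)=\cosh\lambda\ge4j.$$

Set $\tau=2w\zeta_0$, which has the stated order. Write $\sigma-t=2w\zeta$. Property 3 is immediate if $\zeta\le\zeta_0$, so assume $\zeta>\zeta_0$.

Since $T_j$ is convex on $[1,\infty)$ and $T_j(1)=1$, we have $T_j(1+\zeta)\ge3j\zeta/\zeta_0$. Conditionally on $\mathcal E$, the event $|U-u^*|\le\zeta/2$ has probability at least $\min\{1,\zeta/2\}\ge j^{-2}$. On that event, (5) gives $g(U)-t\ge w\zeta$. As $\Pr(\mathcal E)\ge1/2$ and $T_j$ is increasing on $[1,\infty)$, (6) yields

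$$\Psi\ge\frac1{2j^2}\Big(\frac{3j\zeta}{\zeta_0}\Big)^2\ge\Big(\frac{\sigma-t}\tau\Big)^2.\qquad\square$$

### B.2 Proof of Theorem 5

**Step 1: parameters.** For $k\ge4$, the choice of $j$ satisfies $m/(16L)\le j\le k/4$. Lemma 4(b) then gives resolution

$$\tau\lesssim L^4\Big(\sqrt{\frac R{km^3}}+\frac1{km}\Big).$$

For $k\le3$ we have $R\le9\Phi$. In all cases the selected test has $\tau\lesssim L^4\Phi$. Its range satisfies

$$B^2\le\max\{16/R^4,\ (8k)^4,\ e^{m/2}\},\qquad e^{m/2}\le\sqrt{en}.$$

For large enough $c$, the condition $n\ge n_0$ therefore implies $n\ge2B^2\iota$.

**Step 2: concentration.** Use independent randomization for different tuples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\hat\Psi_h(\pi,f)$ is within $1$ of its mean. We work on this event. Property 2 then gives $Q^\pi\in\mathcal F^\pi$ for every $\pi\in\Pi$.

**Step 3: accepted functions are not too low.** Fix $f\in\mathcal F^{\pi^*}$ and let $v_h(s)=f_h(s,\pi_h^*(s))$. Let $\Psi_h(s)$ be the mean of the test at $(s,\pi_h^*(s))$. Acceptance gives

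$$\sum_sd_h^\mu(s,\pi_h^*(s))\,\Psi_h(s)\le4.$$

With $a=\pi_h^*(s)$, define

$$\Delta_h(s)=\big(r_h(s,a)+\sigma_{P_{h,s,a}}(v_{h+1})-v_h(s)\big)_+.$$

Then $\Delta_h(\bot)=0$, and property 3 gives $\Delta_h\le H\tau(1+\sqrt{\Psi_h})$. By property 1, Assumption 1 and the Cauchy–Schwarz inequality,

$$\mathbb E_{d_h^{\pi^*}}\Delta_h\le H\tau\big(1+2\sqrt{C^*}\big).$$

By (2),

$$(V_h^*-v_h)_+(s)\le\Delta_h(s)+\mathbb E_{P_{h,s,a}}(V_{h+1}^*-v_{h+1})_+.$$

Unrolling over $h$ gives $v_1(s_{\rm in})\ge V_1^*(s_{\rm in})-3\sqrt{C^*}H^2\tau$.

**Step 4: pessimism.** Using $Q^{\hat\pi}\in\mathcal F^{\hat\pi}$, the definition of $\hat\pi$, and Step 3,

$$V_1^{\hat\pi}(s_{\rm in})\ge\min_{f\in\mathcal F^{\hat\pi}}f_1(s_{\rm in},\hat\pi_1(s_{\rm in}))\ge\min_{f\in\mathcal F^{\pi^*}}f_1(s_{\rm in},\pi^*_1(s_{\rm in}))\ge V_1^*(s_{\rm in})-3\sqrt{C^*}H^2\tau.$$

Since $\tau\lesssim L^4\Phi$, the theorem follows. $\square$
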